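\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Special moment functions and the estimation of short panel logit AR($p$) models with fixed effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C13, C14, C23, C25.\medskip

\noindent Keywords: higher-order state dependence, fixed effects, identification, minimax rate.

\begin{center}
\textbf{Abstract}
\end{center}

Honor\'{e} and Weidner (2020) found moment functions for the panel logit AR($p$) model with fixed effects that are valid only at special values of the covariates, and Kruiniger (2020) counted those gained by dropping the covariates when $p=2$ and $T\leq 5$. For $T\leq p+1$ and generic lag coefficients there are no other moment functions (Dano, 2023), so with continuous covariates an individual supplies a moment condition with probability zero. We ask what the special functions are worth in that case. We first prove that $T=3$ periods after the initial condition identify all common parameters, whatever the lag order $p\geq 2$. This needs support conditions on the initial condition and the covariates, which allow bounded covariates but exclude time dummies. We then find the minimax rate of estimation when the covariates are bounded and jointly continuous, their index varies enough relative to the lag coefficients, and the fixed effects keep some mass on a bounded set. The rate is $(n\log^{T-3}n)^{-1/3}$ for $3\leq T\leq p+1$ and $n^{-1/2}$ for $T\geq p+2$, for any number of covariates. Thus each of the periods $4,\ldots,p+1$ is worth exactly a factor $(\log n)^{1/3}$.

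\newpage

\section{Identification of the panel logit AR($p$) model when $T=3$}

Our setting is that of Honor\'{e} and Weidner (2020), abbreviated H\&W, and Kruiniger (2020). For $n$ i.i.d.\ individuals we observe outcomes $Y\in\{0,1\}^T$ and $W=(Y^{(0)},X_1,\ldots,X_T)$. Here $Y^{(0)}=(Y_0,Y_{-1},\ldots,Y_{1-p})$ is the initial condition, $X_t\in\mathbb{R}^K$, and $p\geq 2$. Let $\theta=(\beta,\gamma)\in\mathbb{R}^K\times\mathbb{R}^p$, with true value $\theta_0$, and put $\gamma_j=0$ for $j>p$. With $\Lambda(z)=e^z/(1+e^z)$, the probability of $Y=y$ given $W=w$ and the fixed effect $A=\alpha$ is
\[
f_\theta(y|w,\alpha)=\prod_{t=1}^T\Lambda\big((2y_t-1)(z_t+\alpha)\big),\qquad
z_t=x_t'\beta+\sum_{j=1}^p\gamma_jy_{t-j}.
\]
The law of $A$ given $W$ is unknown.

A moment function is valid at $w$ if its mean is zero for every $\alpha$. It is \emph{general} if this holds for all covariate values and \emph{special} if it holds only for some. Kruiniger (2020) counts moment functions through the rank of the $2^T\times 2^T$ matrix $\bar P$ of outcome probabilities at $2^T$ values of $\alpha$. In his argument the special functions are a surplus, to be subtracted in order to count the general ones. Dano (2023, Theorem 3) showed that for $T\leq p+1$ no nonzero valid moment function exists at generic parameters and covariates. Our question is how much can still be learned in such short panels from the individuals for whom $\bar P$ is \emph{nearly} singular.

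We need only one family of functions. For $\zeta\in\mathbb{R}$ let
\begin{align*}
\varphi_\zeta&=\sum_{t=2}^Ty_t\prod_{s=2}^{t-1}(1-y_s)(1-e^{z_s-\zeta}),\\
m_\zeta&=e^{-\gamma_1}\left[y_1(1-\varphi_\zeta)-e^{z_1-\zeta}(1-y_1)\varphi_\zeta\right].
\end{align*}
For $t\geq2$ and $j\in\{0,1\}$, let $z_t^j$ be the value of $z_t$ when $(y_1,\ldots,y_{t-1})=(j,0,\ldots,0)$. Lemma 1 in the appendix gives the mean of $m_\zeta$. Two choices of $\zeta$ matter.

If $T=p+2$, then $z_T^0=z_T^1=x_T'\beta$, and $\zeta=x_T'\beta$ gives a general moment function, which we call $m^{ge}$.

For any $T\geq3$, the choice $\zeta=z_2^0$ gives a function $m^{sp}$. Writing $u_t=u_t(w,\theta)=z_t^1-z_2^0$ for $t\geq3$, Lemma 1 yields
\begin{equation}
E_\theta[m^{sp}|w,\alpha]=(e^{-\gamma_1}-1)\,\Lambda(z_2^0+\alpha)\,f_\theta(1,0,\ldots,0|w,\alpha)\prod_{t=3}^T(1-e^{u_t}).\label{mean}
\end{equation}
So $m^{sp}$ is a special moment function. It is valid on each of the hyperplanes $u_t=0$, whose positions depend on $\theta$.

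For $l=1,\ldots,p$ let $\iota_l$ be the initial condition in which the $l$ most recent outcomes are 1 and the others are 0. Put $D_t=X_t-X_2$ and $d_t=x_t-x_2$. When $y^{(0)}=\iota_l$,
\begin{equation}
u_t=d_t'\beta+\sum_{j=t-1}^{t-1+l}\gamma_j-\sum_{j=2}^{l+1}\gamma_j,\qquad\text{and in particular}\qquad u_3=d_3'\beta+\gamma_{l+2}.\label{u}
\end{equation}
For $T=3$ and $y^{(0)}=\iota_l$, the function $m^{sp}$ reduces to
\begin{equation}
m^{(3)}=y_1(1-y_2)\left[e^{-\gamma_1}(1-y_3)+y_3\right]-e^{d_1'\beta-\gamma_{l+1}}(1-y_1)y_2.\label{m3}
\end{equation}
Thus $\gamma_{l+2}$ locates the hyperplane on which $m^{(3)}$ is valid, and on that hyperplane $m^{(3)}$ reveals $\gamma_{l+1}$. The lag coefficients can therefore be recovered one after another, starting from the longest lag.

\begin{theorem}
Let $T=3$ and $p\geq2$. Suppose that $\Pr(Y^{(0)}=\iota_l)>0$ for $l=1,\ldots,p$ and that

(a) for every nonzero $\nu\in\mathbb{R}^K$, the support of $(D_1,D_3)$ given $Y^{(0)}=\iota_p$ contains a point $(d,0)$ with $d'\nu>0$;

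(b) for $l=1,\ldots,p-1$, the support of $D_3'\beta_0$ given $Y^{(0)}=\iota_l$ contains $-\gamma_{l+2,0}$.

\noindent Then $\theta_0$ is point identified: no other $\theta\in\mathbb{R}^{K+p}$, combined with any law of $A$ given $W$, generates the same law of $(Y,W)$.
\end{theorem}

Proof: Let $P_{100}(w)$, $P_{101}(w)$ and $P_{01}(w)$ be the probabilities, given $W=w$, that $Y$ begins with the indicated string. They are positive. Suppose that $\theta$ generates the law of $(Y,W)$. Integrating (\ref{mean}) over $\alpha$ shows that for almost all $w$ with $y^{(0)}=\iota_l$,
\begin{equation}
\left|e^{-\gamma_1}+\frac{P_{101}}{P_{100}}-e^{d_1'\beta-\gamma_{l+1}}\frac{P_{01}}{P_{100}}\right|\leq|e^{-\gamma_1}-1|\,|1-e^{u_3(w,\theta)}|.\label{ineq}
\end{equation}
The same holds for $\theta_0$. Put $q(w)=e^{d_1'\beta_0-\gamma_{l+1,0}}P_{01}/P_{100}$. Consider a sequence of points $w$ at which both inequalities hold and along which $u_3(w,\theta)\to0$ and $u_3(w,\theta_0)\to0$. Inequality (\ref{ineq}) at $\theta_0$ gives $\liminf q(w)\geq e^{-\gamma_{1,0}}>0$, and the two inequalities together give
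\begin{equation}
e^{-\gamma_1}-e^{-\gamma_{1,0}}-\left(e^{d_1'(\beta-\beta_0)-(\gamma_{l+1}-\gamma_{l+1,0})}-1\right)q(w)\to0.\label{lim}
\end{equation}

Take $l=p$, so that $\gamma_{l+1}=\gamma_{l+2}=0$. For each point $(d,0)$ in (a) there is such a sequence with $(d_1,d_3)\to(d,0)$. If $\beta\neq\beta_0$, we can choose $d$ with $d'(\beta-\beta_0)\neq0$ and $(e^{-\gamma_1}-e^{-\gamma_{1,0}})\,d'(\beta-\beta_0)\leq0$. The expression in (\ref{lim}) then stays away from zero, which is a contradiction. Hence $\beta=\beta_0$, and (\ref{lim}) gives $\gamma_1=\gamma_{1,0}$.

Now take $l=p-1,p-2,\ldots,1$ in turn. At step $l$ we already know that $\gamma_{l+2}=\gamma_{l+2,0}$, so $u_3(w,\theta)=u_3(w,\theta_0)$. By (b) there is a sequence along which this common value tends to zero, and (\ref{lim}) gives $\gamma_{l+1}=\gamma_{l+1,0}$. Q.E.D.\medskip

Remark 1: The steps $l=p$ and $l=p-1$ use special functions that are valid when $x_2=x_3$. These are due to H\&W, to whom the case $p=2$, and the identification of $\beta$, $\gamma_1$ and $\gamma_p$ for larger $p$, should essentially be credited. The coefficients $\gamma_2,\ldots,\gamma_{p-1}$ come from the shifted hyperplanes. The theorem uses $p+3$ waves of outcomes, whereas general moment functions need $2p+2$.

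Remark 2: Theorem 1 puts no condition on the fixed effects and does not need unbounded covariates. Condition (a) excludes time dummies and trends, as does the matching condition of Honor\'{e} and Kyriazidou (2000). Theorem 2 shows that $T=3$ cannot in general be lowered to $T=2$.

Remark 3: The recursion behind $\varphi_\zeta$ is the partial fraction device of Dano (2023, Lemma 3 and Corollary 3.1), who uses it to build exact moment functions. We stop it when the panel ends and keep the remainder, which is (\ref{mean}).

\section{The optimal rate of convergence for every $T$}

Let $\|\cdot\|$ be the $\ell_1$ norm. Fix $\rho>0$, $M>1$ and a compact set $\Theta$ on which $\|\gamma\|<\rho\|\beta\|$. Let $\mathcal{P}$ be the set of laws of $(Y,W,A)$ that follow the model and satisfy:\smallskip

(A1) $\theta_0\in\Theta$.

(A2) $\|X_t\|\leq M$ for all $t$, and $D=(D_1,D_3,\ldots,D_T)$ has a density bounded by $M$. Also, $\Pr(Y^{(0)}=\iota_l,\,D\in B)\geq\mathrm{vol}(B)/M$ for $l=1,\ldots,p$ and all Borel sets $B\subset[-\rho,\rho]^{K(T-1)}$.

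(A3) $\Pr(|A|\leq M\,|\,W)\geq1/M$ a.s.\smallskip

\noindent The law of $A$ given $W=w$ need not be continuous in $w$. We call $P_0\in\mathcal{P}$ \emph{regular} if:\smallskip

(B1) $\theta_0$ is interior to $\Theta$, and the $2^p$ subset sums of $\gamma_{1,0},\ldots,\gamma_{p,0}$ are distinct.

(B2) There are disjoint closed intervals $I_1,\ldots,I_{2^T}\subset[-M,M]$ such that each $\Pr(A\in I_g|W)$ is a.s.\ bounded away from zero.\footnote{For example, let $\theta_0$ satisfy (B1), which holds for almost every interior point of $\Theta$. Let $Y^{(0)}$ be uniform, each $X_t$ uniform on $[-2\rho,2\rho]^K$ and $A$ normal, all independent. For large $M$ this law is in $\mathcal{P}$ and is regular.}\smallskip

\noindent Define
\[
r_n=\begin{cases}(n\log^{T-3}n)^{-1/3}&\text{if }3\leq T\leq p+1,\\ n^{-1/2}&\text{if }T\geq p+2.\end{cases}
\]

\begin{theorem}
Let $p\geq2$.

(i) For $T\geq3$, there is a constant $C$ such that the estimator $\hat\theta$ defined below satisfies, for all $J\geq1$,
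\[
\limsup_{n\to\infty}\ \sup_{\mathcal{P}}\ \Pr(\|\hat\theta-\theta_0\|>Jr_n)\leq CJ^{-1/2}.
\]

(ii) Let $P_0$ be regular and let $\nu\in\mathbb{R}^{K+p}$ with $\|\nu\|=1$. For $T\geq3$ there is $c>0$ such that, for all large $n$, some $P_n\in\mathcal{P}$ has parameter $\theta_0+cr_n\nu$ and gives the observed sample a law within total variation distance $1/2$ of its law under $P_0$. For $T=2$, the value $\theta_0+\varepsilon\nu$ is observationally equivalent to $\theta_0$ for all small $\varepsilon>0$.
\end{theorem}

Take $T\geq3$ and let $\nu$ be a coordinate vector. By (ii), any estimator of that coordinate errs by at least $cr_n/2$ with probability at least $1/4$ under $P_0$ or under $P_n$. So if $\mathcal{P}$ contains a regular law, $r_n$ is the minimax rate for $\theta_0$ and for each of its coordinates.

The logarithms have a simple source. By (\ref{mean}), the mean of $m^{sp}$ is small whenever the \emph{product} $u_3\cdots u_T$ is small, so several rough matches are as good as one close match. For $0<\varepsilon\leq1$,
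\begin{equation}
V_k(\varepsilon):=\mathrm{vol}\{\xi\in[-1,1]^k:|\xi_1\cdots\xi_k|\leq\varepsilon\}=2^k\varepsilon\sum_{i=0}^{k-1}\frac{\log^i(1/\varepsilon)}{i!},\label{vol}
\end{equation}
because $-\log|\xi_1\cdots\xi_k|$ has a gamma distribution when $\xi$ is uniform. Allowing a bias of order $\varepsilon$ therefore leaves about $n\varepsilon\log^{T-3}(1/\varepsilon)$ usable observations, and bias and noise balance at $\varepsilon=r_n$. Part (ii) says that nothing better can be done with the rest of the likelihood.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K,p,T,\Theta,\rho,M$ and, in the proof of (ii), on $P_0$. By (\ref{vol}), a random vector $\xi\in\mathbb{R}^{T-2}$ whose norm and density are bounded by such constants satisfies
\begin{equation}
\Pr(|\xi_1\cdots\xi_{T-2}|\leq s)\leq Cs\log^{T-3}(1/\varepsilon)\qquad\text{for }0<\varepsilon\leq1/e\text{ and }s\geq\varepsilon.\label{tail}
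\end{equation}
By (A2), and because $\|\beta\|\geq c$ on $\Theta$, this applies to $(u_3,\ldots,u_T)$ for every $\theta\in\Theta$.

We now define the estimator. If $3\leq T\leq p+1$, let $m=m^{sp}$, $\delta=\sqrt{r_n}$ and
\[
H(\theta)=\{w:|u_3|\leq\delta,\ |u_3\cdots u_T|\leq r_n\},\qquad\lambda_n=r_n\log^{T-3}(1/r_n).
\]
If $T\geq p+2$, discard the later periods so that $T=p+2$; this preserves (A1)--(A3) with a larger $M$. Then let $m=m^{ge}$, let $\delta$ be the small constant of Lemma 2, and let
\[
H(\theta)=\{w:|u_3|\leq\delta,\ |u_T|\leq\delta\},\qquad\lambda_n=\delta^2.
\]
In both cases put
\[
Q_n(\theta)=\sup_{l,B}\left|\frac{1}{n\lambda_n}\sum_{i=1}^nm(Y_i,W_i,\theta)\,1\{W_i\in H(\theta),\,Y_i^{(0)}=\iota_l,\,(D_{i1},D_{i3})\in B\}\right|,
\]
where $l\in\{1,\ldots,p\}$ and $B$ ranges over the closed boxes in $\mathbb{R}^{2K}$ with rational corners. Let $\Theta_n\subset\Theta$ be a finite set that comes within $r_n$ of every point of $\Theta$. The estimator $\hat\theta$ minimizes $Q_n$ over $\Theta_n$.\medskip

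Proof of (i): Let $Q$ be $Q_n$ with the sample mean replaced by the expectation. Let $Z(R)$ be the maximum of $|Q_n(\theta)-Q(\theta)|$ over $\theta\in\Theta_n$ with $\|\theta-\theta_0\|\leq R$. Lemmas 2 and 3 in the appendix show that for large $n$, all $\theta\in\Theta$ and all $R\geq r_n$,
\begin{gather}
\|\theta-\theta_0\|\leq C(Q(\theta)+r_n),\qquad Q(\theta)\leq C(\|\theta-\theta_0\|+r_n),\label{sep}\\
E\,Z(R)\leq C\sqrt{Rr_n}.\label{noise}
\end{gather}
Choose $\theta_n\in\Theta_n$ within $r_n$ of $\theta_0$. Suppose that $2^{j-1}r_n<\|\hat\theta-\theta_0\|\leq2^jr_n$ with $j\geq1$. Since $Q_n(\hat\theta)\leq Q_n(\theta_n)$, we have $Q(\hat\theta)\leq Q(\theta_n)+2Z(2^jr_n)$. Then (\ref{sep}) gives $2^{j-1}r_n\leq C(r_n+Z(2^jr_n))$. For $j$ above a fixed threshold this forces $Z(2^jr_n)\geq c2^jr_n$, which has probability at most $C2^{-j/2}$ by (\ref{noise}) and Markov's inequality. Summing over the $j$ with $2^j>J$ proves (i).\medskip

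Proof of (ii): We move $\theta$ and offset the move by changing the law of $A$. This is possible unless $\bar P$ is nearly singular.

Let $\mathcal{V}$ be the set of the $2^T-2$ histories $v=(y_1,\ldots,y_{t-1})$ with $2\leq t\leq T$. Let $z(v)$ be the value of $z_t$ after history $v$, and define
\begin{equation}
\Delta(w,\theta)=\min_{v\in\mathcal{V}}\ \prod_{v'\in\mathcal{V},\,v'\neq v}|z(v)-z(v')|.\label{Delta}
\end{equation}
Let $\theta=\theta_0+\varepsilon\nu$, with $\varepsilon>0$ small enough that $\theta\in\Theta$. Fix $w$. Let $\pi_0$ be the law of $A$ given $W=w$ under $P_0$, and let $\mu_g$ be $\pi_0$ conditioned on $I_g$. We use an averaged version of Kruiniger's matrix,
\[
\bar P_{g,y}=\int f_\theta(y|w,\alpha)\,d\mu_g(\alpha).
\]
Lemma 4 in the appendix shows that if $\Delta(w,\theta)>0$, then $\bar P$ is invertible and the entries of $\bar P^{-1}$ are at most $C/\Delta(w,\theta)$ in absolute value.

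Let $\bar f_\theta$ be the vector with entries $\int f_\theta(y|w,\alpha)\,d\pi_0(\alpha)$. The derivative of $\log f_\theta$ with respect to $\theta$ is bounded uniformly in $\alpha$, so
\begin{equation}
|\bar f_\theta(y)/\bar f_{\theta_0}(y)-1|\leq C\varepsilon\qquad\text{for all }y.\label{ratio}
\end{equation}
Let $C_1$ be a large constant. If $\Delta(w,\theta)<C_1\varepsilon$, put $\pi_1=\pi_0$. Otherwise put
\[
\pi_1=\pi_0+\sum_g\tau_g\mu_g,\qquad\tau'=(\bar f_{\theta_0}-\bar f_\theta)'\bar P^{-1}.
\]
The rows of $\bar P$ sum to one, so $\sum_g\tau_g=0$. Also $|\tau_g|\leq C/C_1$, which is below $\pi_0(I_g)$ for large $C_1$ by (B2). Hence $\pi_1$ is a probability measure and gives $[-M,M]$ the same mass as $\pi_0$. Keeping the law of $W$ and using $(\theta,\pi_1)$ thus defines a member of $\mathcal{P}$.

Where $\Delta(w,\theta)\geq C_1\varepsilon$, the new outcome probabilities are $\bar f_\theta+\bar P'\tau=\bar f_{\theta_0}$. Elsewhere (\ref{ratio}) applies. The chi-square divergence of the new law of $(Y,W)$ from the old one therefore satisfies
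\begin{equation}
\chi^2\leq C\varepsilon^2\Pr(\Delta(W,\theta)<C_1\varepsilon).\label{chi}
\end{equation}
If $T=2$, then $\Delta=|\gamma_1|$, and $\gamma_{1,0}\neq0$ by (B1). So $\chi^2=0$ for small $\varepsilon$, as claimed. If $T\geq p+2$, we bound the probability in (\ref{chi}) by one.

Now let $3\leq T\leq p+1$. Two indices $z(v)$ from the same period differ by the difference of two subset sums of $\gamma_1,\ldots,\gamma_p$. By (B1) they are at least some $c_0>0$ apart when $\varepsilon$ is small. So if $z(v)$ belongs to period $t$, each other period has at most one index at distance less than $c_0/2$ from $z(v)$. It follows that $\{\Delta<C_1\varepsilon\}$ is covered by a bounded number of events of the form
\[
\prod_{s\in\{2,\ldots,T\}\setminus\{t\}}|(X_s-X_t)'\beta-\kappa_s|\leq C\varepsilon,
\]
with bounded nonrandom $\kappa_s$. The $T-2$ variables $(X_s-X_t)'\beta$ are an invertible linear transformation of $(D_3'\beta,\ldots,D_T'\beta)$, so (\ref{tail}) applies. We obtain $\chi^2\leq C\varepsilon^3\log^{T-3}(1/\varepsilon)$.

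For every $T\geq3$, taking $\varepsilon=cr_n$ with $c$ small now gives $n\chi^2\leq\log2$ for large $n$. The total variation distance between the two laws of the sample is then at most $\frac12((1+\chi^2)^n-1)^{1/2}\leq\frac12$. Q.E.D.\medskip

Remark 4: That general moment functions permit root-$n$ estimation when $T\geq p+2$ is the insight of H\&W and Dano (2023). We include this case to cover all $T$ under one set of assumptions. The new range is $3\leq T\leq p+1$.

Remark 5: Honor\'{e} and Kyriazidou (2000) match entire covariate vectors across periods, so their rate worsens as $K$ grows. We match scalar indices at the candidate $\theta$, and $K$ does not affect the rate. For $T=3$ the rate is the cube root familiar from maximum score estimation, cf.\ Manski (1987) and Kim and Pollard (1990), and the summation over $j$ in the proof of (i) is standard in that literature.

Remark 6: Offsetting a change in $\theta$ by reweighting the fixed effects is an idea of Chamberlain (2010). The polynomial structure used in Lemma 4 underlies Kruiniger's rank calculations and the sharp identified sets of Dobronyi, Gu and Kim (2021). What we add is a bound on how fast $\bar P$ can degenerate, which is precise enough to give the power of the logarithm.

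Remark 7: The laws $P_n$ may depend discontinuously on $w$. Part (ii) therefore does not exclude faster rates if the law of $A$ given $W$ is assumed to be smooth, nor at parameters that violate (B1). We do not derive the limit distribution of $\hat\theta$.

\appendix

\section{Appendix}

\begin{lemma}
For all $T\geq2$, $w$, $\theta$, $\alpha$ and $\zeta$,
\begin{multline*}
E_\theta[m_\zeta|w,\alpha]=e^{-\gamma_1}\Lambda(\zeta+\alpha)\Big[f_\theta(1,0,\ldots,0|w,\alpha)\prod_{t=2}^T(1-e^{z_t^1-\zeta})\\
+e^{z_1-\zeta}f_\theta(0,0,\ldots,0|w,\alpha)\prod_{t=2}^T(1-e^{z_t^0-\zeta})\Big].
\end{multline*}
\end{lemma}

\textbf{Proof:} Put $L=\Lambda(\zeta+\alpha)$. For every $z$,
\begin{equation}
\Lambda(z+\alpha)(1-L)=e^{z-\zeta}(1-\Lambda(z+\alpha))L,\label{odds}
\end{equation}
or equivalently $L-\Lambda(z+\alpha)=(1-e^{z-\zeta})(1-\Lambda(z+\alpha))L$. Let
\[
\Pi_t^j=\prod_{s=2}^{t-1}(1-e^{z_s^j-\zeta})(1-\Lambda(z_s^j+\alpha)),\qquad\Pi_2^j=1.
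\]
Given $y_1=j$, the term of $\varphi_\zeta$ with index $t$ has mean $\Pi_t^j\Lambda(z_t^j+\alpha)=L(\Pi_t^j-\Pi_{t+1}^j)$. So $\varphi_\zeta$ has conditional mean $L(1-\Pi_{T+1}^j)$, and $e^{\gamma_1}m_\zeta$ has mean
\[
\Lambda(z_1+\alpha)(1-L+L\Pi_{T+1}^1)-e^{z_1-\zeta}(1-\Lambda(z_1+\alpha))(L-L\Pi_{T+1}^0).
\]
The terms without a factor $\Pi$ cancel by (\ref{odds}), and the others give the formula. Q.E.D.

\begin{lemma}
The inequalities (\ref{sep}) hold for all large $n$, uniformly over $\mathcal{P}$ and $\theta\in\Theta$. When $T=p+2$, this requires $\delta\in(0,1)$ to be a small enough constant, depending only on $K,p,\Theta,\rho,M$.
\end{lemma}

\textbf{Proof:} In this proof no constant depends on $\delta$, and expectations are under the true law. All functions of $(x,\theta)$ that we expand are smooth, hence bounded and Lipschitz on the relevant compact set.\medskip

\emph{Step 1: the conditional mean of $m$.} We show that for almost all $w\in H(\theta)$ with $y^{(0)}=\iota_l$,
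\begin{multline}
E[m(Y,w,\theta)|w]=(e^{-\gamma_1}-e^{-\gamma_{1,0}})P_{100}\\
-\left(e^{d_1'\beta-\gamma_{l+1}}-e^{d_1'\beta_0-\gamma_{l+1,0}}\right)P_{01}+O(r_n+\omega),\label{exp}
\end{multline}
where
\[
\omega=\delta\|\theta-\theta_0\|+|d_3'(\beta-\beta_0)|+|\gamma_{l+2}-\gamma_{l+2,0}|.
\]
On $H(\theta)$ we have $|u_3(\theta)|\leq\delta$, and $|u_3(\theta)-u_3(\theta_0)|\leq\omega$ by (\ref{u}). So for any bounded Lipschitz function $S$,
\begin{equation}
u_3(\theta)S(\theta)-u_3(\theta_0)S(\theta_0)=O(\omega).\label{lip}
\end{equation}
With $\zeta=z_2^0$, every term of $\varphi_\zeta$ with $t\geq4$ either vanishes or contains the factor $1-e^{u_3}$. Hence $m^{sp}=m^{(3)}+u_3S$ with $S$ smooth, and
\[
m^{sp}(\theta)-m^{sp}(\theta_0)=m^{(3)}(\theta)-m^{(3)}(\theta_0)+O(\omega).
\]
By (\ref{m3}), the conditional mean of $m^{(3)}(\theta)-m^{(3)}(\theta_0)$ consists of the two leading terms in (\ref{exp}).

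Let $T\leq p+1$. By (\ref{mean}), $|E[m^{sp}(\theta_0)|w]|\leq C|u_3(\theta_0)\cdots u_T(\theta_0)|$. This is $O(r_n+\omega)$ by the definition of $H(\theta)$ and by (\ref{lip}) with $S=u_4\cdots u_T$. So (\ref{exp}) holds.

Let $T=p+2$. Then $m^{ge}$ is $m_\zeta$ at $\zeta=z_2^0+u_T$, so $m^{ge}=m^{sp}+u_TU$ with $U$ smooth. We have $E[m^{ge}(\theta_0)|w]=0$, and $u_T(\theta_0)\neq0$ a.s. Therefore (\ref{mean}) gives $|E[U(\theta_0)|w]|\leq C|u_3(\theta_0)|\leq C(\delta+\omega)$. The conditional mean of $u_T(\theta)U(\theta)-u_T(\theta_0)U(\theta_0)$ is thus
\[
u_T(\theta)E[U(\theta)-U(\theta_0)|w]+(u_T(\theta)-u_T(\theta_0))E[U(\theta_0)|w]=O((\delta+\omega)\|\theta-\theta_0\|),
\]
which is $O(\omega)$. As $E[m^{ge}(\theta)|w]=E[m^{ge}(\theta)-m^{ge}(\theta_0)|w]$, we again obtain (\ref{exp}).

By (\ref{tail}), or directly from (A2) when $T=p+2$, we have $\Pr(W\in H(\theta))\leq C\lambda_n$. Together with (\ref{exp}) this proves the second inequality in (\ref{sep}).\medskip

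\emph{Step 2: there are enough matches.} By compactness there is a rational $\eta\in(0,\rho)$ with $\|\gamma\|\leq(\rho-\eta)\|\beta\|$ on $\Theta$. Fix $l$. By (\ref{u}), $u_t=d_t'\beta+\kappa_t$ with $|\kappa_t|\leq\|\gamma\|$. So $u_t$ vanishes at $d_t^*=-\kappa_t\,\mathrm{sgn}(\beta)/\|\beta\|$, where the sign is taken coordinatewise. For $0<\eta'\leq\eta$, the cube with centre $d_t^*$ and half-side $\eta'$ lies in $[-\rho,\rho]^K$.

The image under $u_t$ of Lebesgue measure on this cube has density at least $c'$ on $[-c',c']$, for some $c'>0$ that also depends on $\eta'$. To see this, vary a coordinate with the largest $|\beta_k|$ and hold the others within $\eta'/(2K)$ of the centre.

Suppose that $\delta$ is small. The values of $(u_3,\ldots,u_T)\in[-c',c']^{T-2}$ allowed by $H(\theta)$ have volume $4\delta^2(2c')^{T-4}$ if $T=p+2$, and volume $\delta(c')^{T-3}V_{T-2}(\delta/(c')^{T-3})$ if $T\leq p+1$. By (\ref{vol}), both are at least a constant times $\lambda_n$. So (A2) gives, for every cube $B_1\subset[-\rho,\rho]^K$ of side $\eta/2$,
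\begin{equation}
\Pr\left(W\in H(\theta),\ Y^{(0)}=\iota_l,\ D_1\in B_1,\ D_3\in d_3^*+[-\eta',\eta']^K\right)\geq c''\lambda_n,\label{cell}
\end{equation}
where $c''>0$ also depends on $\eta'$. Note that $d_3^*=0$ when $l=p$.\medskip

\emph{Step 3: the recursion over $l$.} Put $\psi=Q(\theta)+r_n+\delta\|\theta-\theta_0\|$. By (A3), $P_{100}\geq c$ and $P_{01}\geq c$.

Start with $l=p$. Choose $\sigma,\sigma_1,\ldots,\sigma_K\in\{-1,1\}$ with $\sigma(e^{-\gamma_1}-e^{-\gamma_{1,0}})\geq0$ and $\sigma\sigma_k(\beta_k-\beta_{k,0})\leq0$. Let $B_1$ be the set of $\xi\in\mathbb{R}^K$ with $\eta/2\leq\sigma_k\xi_k\leq\eta$ for all $k$, and let $B=B_1\times[-\eta',\eta']^K$. For $(d_1,d_3)\in B$,
\[
\sigma d_1'(\beta-\beta_0)\leq-\tfrac{\eta}{2}\|\beta-\beta_0\|,\qquad|d_3'(\beta-\beta_0)|\leq\eta'\|\beta-\beta_0\|.
\]
Hence (\ref{exp}) gives, on the event in (\ref{cell}),
\[
\sigma E[m|w]\geq c\big(|\gamma_1-\gamma_{1,0}|+\|\beta-\beta_0\|\big)-C\eta'\|\beta-\beta_0\|-C(r_n+\delta\|\theta-\theta_0\|),
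\]
where $c$ and $C$ do not depend on $\eta'$. Fix a rational $\eta'\in(0,\eta]$ with $C\eta'\leq c/2$. Integrating over the event and using (\ref{cell}), we find
\[
|\gamma_1-\gamma_{1,0}|+\|\beta-\beta_0\|\leq C\psi.
\]

Next take $l=p-1,\ldots,1$ in turn, with a box $B$ that contains the whole support of $(D_1,D_3)$. At step $l$ we know that $|\gamma_{l+2}-\gamma_{l+2,0}|\leq C\psi$. So (\ref{exp}) becomes
\[
E[m|w]=-e^{d_1'\beta_0}(e^{-\gamma_{l+1}}-e^{-\gamma_{l+1,0}})P_{01}+O(\psi).
\]
The leading term has a constant sign and absolute value at least $c|\gamma_{l+1}-\gamma_{l+1,0}|$. Integrating and using (\ref{cell}) gives $|\gamma_{l+1}-\gamma_{l+1,0}|\leq C\psi$.

Altogether $\|\theta-\theta_0\|\leq C(Q(\theta)+r_n+\delta\|\theta-\theta_0\|)$. The first inequality in (\ref{sep}) follows once $C\delta\leq1/2$. This holds for large $n$ if $T\leq p+1$, and by the choice of $\delta$ if $T=p+2$. Q.E.D.

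\begin{lemma}
Inequality (\ref{noise}) holds for all large $n$, uniformly over $\mathcal{P}$ and $R\geq r_n$.
\end{lemma}

\textbf{Proof:} We use the following case of Theorem 2.14.1 in van der Vaart and Wellner (1996). Let $\mathcal{F}$ be a countable class of functions with envelope $F$. Suppose that for every finitely supported probability measure $\mu$ and every $\varepsilon\in(0,1)$, at most $(C/\varepsilon)^C$ balls in $L_2(\mu)$ of radius $\varepsilon\|F\|_{L_2(\mu)}$ cover $\mathcal{F}$. Then the expected supremum over $\mathcal{F}$ of the absolute difference between sample mean and expectation is at most $C'(EF^2/n)^{1/2}$, where $C'$ depends only on $C$.

Given $y^{(0)}=\iota_l$, the set $H(\theta)$ is defined by four polynomial inequalities in $x$ of degree at most $T$. These sets and their intersections with boxes form a VC class whose index does not depend on $n$. The function $m$ is bounded and Lipschitz in $\theta$. So the summands of $Q_n$ satisfy the covering condition with a constant envelope (van der Vaart and Wellner, 1996, Section 2.6). If $T=p+2$, then $\lambda_n$ is a constant, and $E\,Z(R)\leq Cn^{-1/2}\leq C\sqrt{Rr_n}$.

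Let $T\leq p+1$. If $\|\theta-\theta_0\|\leq R$ and $R\geq r_n$, then on the support of $W$ the set $H(\theta)$ is contained in
\[
H_R=\{w:|u_3(\theta_0)\cdots u_T(\theta_0)|\leq CR\}.
\]
Conditioning $\mu$ on $H_R$ shows that the summands with such $\theta$ also satisfy the covering condition with envelope $C\,1\{w\in H_R\}$. Put $\ell_n=\log^{T-3}(1/r_n)$. By (\ref{tail}), $\Pr(W\in H_R)\leq CR\ell_n$. Therefore
\[
E\,Z(R)\leq\frac{C}{r_n\ell_n}\left(\frac{R\ell_n}{n}\right)^{1/2}=C\left(\frac{Rr_n}{nr_n^3\ell_n}\right)^{1/2}.
\]
Finally, $nr_n^3\ell_n=(\log(1/r_n)/\log n)^{T-3}\geq3^{3-T}$. Q.E.D.

\begin{lemma}
Let $T\geq2$, let $I_1,\ldots,I_{2^T}$ be disjoint compact intervals, and let $\mu_g$ be a probability measure on $I_g$. Put $\bar P_{g,y}=\int f_\theta(y|w,\alpha)\,d\mu_g(\alpha)$. If the quantity $\Delta$ in (\ref{Delta}) is positive, then $\bar P$ is invertible and the entries of $\bar P^{-1}$ are at most $C/\Delta$ in absolute value. Here $C$ depends only on $T$, the intervals, and a bound on $|z_1|$ and the $|z(v)|$.
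\end{lemma}

\textbf{Proof:} Let $m$ be any function on $\{0,1\}^T$ such that all entries of $\bar Pm$ lie in $[-1,1]$. It suffices to show that $\max_y|m(y)|\leq C/\Delta$.

Write $a=e^\alpha$, $b_v=e^{z(v)}$ for $v\in\mathcal{V}$, and $b_\emptyset=e^{z_1}$. For a history $v$ of length $0,\ldots,T$, let $F_v(a)$ be the mean of $m$ given $\alpha$ and $v$. If $v$ has length $T$, then $F_v=m(v)$. Otherwise
\begin{equation}
G_v(a):=(1+b_va)F_v(a)=F_{v0}(a)+b_va\,F_{v1}(a).\label{tree}
\end{equation}
Since $\Delta>0$, the $b_s$ with $s\in\mathcal{V}$ are distinct. For nonempty $v$, the rational function $F_v$ is bounded at infinity. By partial fractions it is therefore a linear combination of $1$ and of the functions $1/(1+b_sa)$ for those $s\in\mathcal{V}$ that begin with $v$. Note also that
\begin{equation}
\frac{a}{1+b_sa}=\frac{1}{b_s}-\frac{1}{b_s}\cdot\frac{1}{1+b_sa}.\label{pf}
\end{equation}
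So these $F_v$ and all $G_v$ are combinations of the linearly independent functions $1$, $a$ and $1/(1+b_sa)$, $s\in\mathcal{V}$. Let $|\cdot|_*$ be the sum of the absolute values of the coefficients.

We first bound $|G_\emptyset|_*$. We have $G_\emptyset(a)=N(a)/\prod_{s\in\mathcal{V}}(1+b_sa)$, where $N$ is a polynomial of degree at most $2^T-1$. By the intermediate value theorem, each $I_g$ contains a point $\alpha_g$ with $|F_\emptyset(e^{\alpha_g})|\leq1$. Thus $N$ is bounded at $2^T$ separated points of a compact set, and Lagrange interpolation bounds its coefficients by $C$. The coefficient of $a$ in $G_\emptyset$ is then bounded. The coefficient of $1/(1+b_sa)$ is
\[
k_s=\frac{N(-1/b_s)}{\prod_{s'\in\mathcal{V},\,s'\neq s}(1-b_{s'}/b_s)}.
\]
As $|1-b_{s'}/b_s|\geq c|z(s')-z(s)|$, we get $|k_s|\leq C/\Delta$. The constant term is $N(0)-\sum_sk_s$. Since $\Delta\leq C$, it follows that $|G_\emptyset|_*\leq C/\Delta$.

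We now pass to longer histories, and no further factor $1/\Delta$ arises. The reason is that $F_{v0}$ and $F_{v1}$ have no common pole. By (\ref{tree}) and (\ref{pf}), the coefficient of $a$ in $G_v$ is $b_v$ times the constant term of $F_{v1}$. If $s$ begins with $v1$, the coefficient of $1/(1+b_sa)$ in $G_v$ is $-b_v/b_s$ times its coefficient in $F_{v1}$. Hence $|F_{v1}|_*\leq C|G_v|_*$. From $F_{v0}=G_v-b_vaF_{v1}$ we then get $|F_{v0}|_*\leq C|G_v|_*$. Also, (\ref{pf}) gives $|G_v|_*\leq C|F_v|_*$ for $v\in\mathcal{V}$. Applying these inequalities along the $T$ steps that lead to $y$ gives $|m(y)|=|F_y|_*\leq C/\Delta$. Q.E.D.

\end{document}
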